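# Multi-Period Mean-Variance Asset-Liability Management Without Short Sales: Approximation Schemes for Finite Regime Models and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract** Wu, Wu and Lin solved the multi-period mean-variance asset-liability (MVAL) problem with generally correlated returns when short sales are allowed, and left the no-shorting case open. This paper treats that case, keeping their assumption of positive definite conditional covariances. Under a moment condition, their policy and frontier are first extended to cone constraints. The main results concern finite regime models with positive returns and rational data of length $N$. If a risk-free asset can be borrowed and lent, a deterministic algorithm approximates the whole frontier in time polynomial in $N$ and $1/\varepsilon$. It meets every attainable mean exactly, with a standard deviation within a factor $1+\varepsilon$ of the minimum. If all assets are risky, the same holds with an extra error of $\varepsilon$ times the standard deviation of the terminal liability. Even with independent periods, the first frontier is #P-hard to compute to exponential precision, and the second is PSPACE-hard to approximate within a factor $2^{N^\beta}$ for any fixed $\beta\in(0,1)$.

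**Keywords** Approximation scheme, asset-liability management, computational complexity, correlated returns, mean-variance, no-shorting constraint.

## 1 Introduction

The mean-variance model of Markowitz [1] was carried to several periods by Li and Ng [2]. Liabilities were added for one period in [3], for several periods in [4], and under regime switching in [5]. Wu, Wu and Lin [6] allowed arbitrary correlation among assets and liability, both within and across periods. Their Theorem 3.6 gives a linear optimal policy and a hyperbolic efficient frontier. The quadratic hedging theory of [7, 8] covers still more general markets. All these formulas need unrestricted short sales.

With a risk-free asset and no liability, cone constraints are also well understood. The value function has two quadratic pieces and the policy has two linear pieces [9–11]. A random liability adds a state variable and destroys this structure. Existence and duality results are available [12], but they give no efficient procedure. Section 3.3 of [6] poses the two no-shorting MVAL problems, with and without a risk-free asset, and suggests progressive hedging [13]. That method works on the scenario tree, whose size is in general exponential in the horizon.

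This paper addresses both problems.

- Theorem 3.2 extends the solution of [6] to cone constraints under general correlation and a moment condition. It uses the embedding of [2] and standard dynamic programming.
- Theorem 3.5 is the main result. In finite regime models it approximates the entire no-shorting frontier in time polynomial in the input length, and hence in the horizon and the numbers of assets and regimes. With a risk-free asset the error is purely relative, even near zero variance. Without one there is an extra additive term, which vanishes when there is no liability risk.
- Theorems 3.7 and 3.8 show, under standard complexity assumptions, that the first scheme cannot run in time polynomial in $\log(1/\varepsilon)$, and that the additive term in the second cannot be removed.

Several ingredients come from earlier work. Using a promised expectation as a state is familiar from stochastic target problems [14]. Frontiers are propagated backward in [15] for mean-risk problems, and in [16], with pseudopolynomial approximation bounds, for Markov decision processes. Storing a convex function at geometrically spaced levels is the method of Halman et al. [17]. The closest algorithmic result is that of Halman and Nannicini [18]. It assumes a scalar state, independent additive noise, an additive objective and a positive lower bound on the terminal cost, none of which holds here. Hardness results for other stochastic programs and for compound options appear in [19–21]. To our knowledge, Theorems 3.5, 3.7 and 3.8 are new.

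Section 2 describes the model, and Section 3 contains the results. Section 4 works through an example, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Formulation

There are $n$ risky assets, one liability and $T$ periods. The gross returns $e_t\in\mathbb R^n$ of the assets and $p_t$ of the liability are revealed at time $t+1$, possibly with other Euclidean observations such as a regime. We write $\mathbb E_t$ and $\mathrm{Cov}_t$ for moments given the history at time $t$, computed from fixed regular conditional laws.

The liability follows $l_{t+1}=p_tl_t$. A policy is an adapted sequence of amounts $u_t$ in a closed convex cone $\mathcal K\subseteq\mathbb R^n$. If all assets are risky, wealth obeys
$$x_{t+1}=e_t^{\mathrm T}u_t,\qquad \mathbf 1^{\mathrm T}u_t=x_t. \tag{1}$$
If cash can be borrowed and lent at deterministic gross rates $r_t>0$, it obeys
$$x_{t+1}=r_tx_t+d_t^{\mathrm T}u_t,\qquad d_t=e_t-r_t\mathbf 1. \tag{2}$$
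A policy is admissible if the surplus $S=x_T-l_T$ is square integrable. Given $x_0$, $l_0$ and $\omega>0$, the investor solves
$$\min\ \omega\,\mathrm{Var}[S]-\mathbb E[S]. \tag{3}$$
As in [6], the problems with $\mathcal K=\mathbb R^n_+$ are called $(\mathcal P')$ under (1) and $(\mathcal P'_f)$ under (2). With sd denoting standard deviation, put
$$\sigma^*(b)=\inf\{\mathrm{sd}(S):\mathbb E S=b\},\qquad v(b)=\inf\{\mathrm{Var}[S]:\mathbb E S\ge b\}.$$

**Assumption 2.1** For every $t<T$ and every history, $\mathrm{Cov}_t[e_t]\succ0$ and
$$W_t:=\mathbb E_t\prod_{k=t}^{T-1}(1+|e_k|^2+p_k^2)<\infty.$$
Under (1), the set $X=\{\mathbf 1^{\mathrm T}u:u\in\mathcal K\}$ contains $1$, $x_0$ and $e_t^{\mathrm T}u$ for all $u\in\mathcal K$.

The covariance condition is that of [6], where integrability is left implicit. The condition on $X$ is automatic for $\mathcal K=\mathbb R^n$. For $\mathcal K=\mathbb R^n_+$ it says that initial wealth and gross asset returns are nonnegative.

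**Definition 2.2** A *finite regime model* is a table of nodes $\nu=(t,i)$, where $i$ is the regime at time $t$. All nodes are reachable from an initial node $\nu_0$. Each node with $t<T$ lists its outcomes $c$. An outcome has a probability $\pi_c>0$, positive returns $e_c,p_c$, and a successor node $\nu_c$ at time $t+1$. Outcomes are observed, and the covariance of $e_c$ is positive definite at each such node. All entries, together with $r_t$, $x_0>0$ and $l_0\ge0$, are rational. Their total binary length is $N$.

**Remark 2.3** This class includes independent periods, regime switching and explicit scenario trees, all with finite support. Policies may depend on the whole history. The number of histories, and even the number of values of $l_t$, can be exponential in $T$ while $N$ is polynomial in $T$.

## 3 Optimal Portfolio Policy

### 3.1 The Solution Under Cone Constraints

In this subsection we reduce (2) to (1) by replacing $e_t$ with $(r_t,e_t^{\mathrm T})^{\mathrm T}$ and $\mathcal K$ with $\mathbb R\times\mathcal K$, so that $X=\mathbb R$. In both cases $\mathbb E_t[e_te_t^{\mathrm T}]\succ0$. For $x\in X$ and real $l,\lambda$, let $V_T(x,l,\lambda)=(x-l-\lambda)^2$ and
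$$V_t(x,l,\lambda)=\min_{u\in\mathcal K,\ \mathbf 1^{\mathrm T}u=x}\mathbb E_t\big[V_{t+1}(e_t^{\mathrm T}u,p_tl,\lambda)\big]. \tag{4}$$
Write $\varphi(\lambda)=V_0(x_0,l_0,\lambda)$.

**Lemma 3.1** *Under Assumption 2.1, $V_t$ is finite and convex in $x$, and (4) has a unique minimizer $U_t(x,l,\lambda)$, which is Borel in the history and the arguments. The policy $u_t=U_t(x_t,l_t,\lambda)$ is the unique minimizer of $\mathbb E(S-\lambda)^2$, and the minimum is $\varphi(\lambda)$. The function $\varphi$ is strongly convex and differentiable.*

The proof is in Appendix A.1.

**Theorem 3.2** *Under Assumption 2.1, the equation $\varphi'(\lambda^*)=1/\omega$ has a unique root. The unique optimal policy for (3) is $u_t^*=U_t(x_t,l_t,\lambda^*)$, and*
$$\mathbb E[S^*]=\lambda^*-\frac1{2\omega},\qquad \mathrm{Var}[S^*]=\varphi(\lambda^*)-\frac1{4\omega^2}.$$

**Proof** For every admissible policy,
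$$\omega\mathrm{Var}[S]-\mathbb ES=\frac1{4\omega}+\min_\lambda\{\omega\mathbb E(S-\lambda)^2-\lambda\},$$
and the minimum is attained only at $\lambda=\mathbb ES+1/(2\omega)$. Minimize over policies first, using Lemma 3.1. What remains is the strongly convex function $\omega\varphi(\lambda)-\lambda$, whose unique minimizer is $\lambda^*$. The formulas follow. ∎

For $\mathcal K=\mathbb R^n$, in the notation of [6],
$$V_t=Q_tx^2+R_tl^2+2m_txl-2\lambda(q_tx+h_tl)+(1-c_t)\lambda^2 .$$
Theorem 3.2 then reduces to [6, Theorem 3.6], whose multiplier is $2\omega\lambda^*$. Under no-shorting constraints, (4) is a recursion for functions rather than coefficients. We next give a finite replacement for it.

### 3.2 The Approximation Scheme for Problems $(\mathcal P')$ and $(\mathcal P'_f)$

Fix a finite regime model. A relative error in $\varphi$ does not give a relative error in the variance, because Theorem 3.2 subtracts a term from $\varphi$. We therefore work with the frontier directly.

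At a node $\nu=(t,i)$, let $L_\nu=\prod_{k=t}^{T-1}p_k$. Denote its conditional mean, standard deviation and $L^2$ norm by $\bar L_\nu$, $w_\nu$ and $y_\nu$. We define a payoff $Y$, a state $z$ and a size $\|z\|$ for each problem.

- For $(\mathcal P')$, let $\theta_k=u_k$ and $Y=x_T$. The state is $z=(x,\mu,l)$, where $x$ is current wealth and $\mu$ is the conditional mean of $Y$. Put $\|z\|=x+l$.
- For $(\mathcal P'_f)$, let $\gamma_k=\prod_{j=k}^{T-1}r_j$, $\theta_k=\gamma_{k+1}u_k$ and $Y=\sum_{k\ge t}d_k^{\mathrm T}\theta_k$, so that $x_T=\gamma_tx_t+Y$. The state is $z=(\mu,l)$. Put $\|z\|=|\mu|+l$.

The attainable states with $l\ge0$ form a cone $Z_\nu$. For $(\mathcal P')$ it is given by $x,l\ge0$ and $M^-_\nu x\le\mu\le M^+_\nu x$. Here $M^\pm=1$ at time $T$,
$$M^+_\nu=\max_j\sum_c\pi_ce^j_cM^+_{\nu_c},$$
and $M^-_\nu$ is defined with a minimum. For $(\mathcal P'_f)$ it is $D_\nu\times\mathbb R_+$, where $D_\nu\subseteq\mathbb R$ is the cone generated by the mean excess returns at $\nu$ and at the nodes reachable from it.

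Let $\sigma_\nu(z)$ be the least conditional standard deviation of $Y-lL_\nu$ among policies with state $z$. It is attained, since its square is the value of a finite convex quadratic program. It is sublinear in $z$ and zero at time $T$.

A decision at $z$ consists of $\theta\ge0$ and successor states $z_c\in Z_{\nu_c}$ such that
$$\begin{aligned}
(\mathcal P'):&\quad \mathbf 1^{\mathrm T}\theta=x,\quad z_c=(e_c^{\mathrm T}\theta,\mu_c,p_cl),\quad \textstyle\sum_c\pi_c\mu_c=\mu;\\
(\mathcal P'_f):&\quad z_c=(\mu_c,p_cl),\quad \textstyle\sum_c\pi_c(d_c^{\mathrm T}\theta+\mu_c)=\mu .
\end{aligned}\tag{5}$$
The mean of $Y-lL_\nu$ given $c$ is $a_c=\mu_c-p_cl\bar L_{\nu_c}$ for $(\mathcal P')$, and $a_c=d_c^{\mathrm T}\theta+\mu_c-p_cl\bar L_{\nu_c}$ for $(\mathcal P'_f)$. Let $\bar a=\sum_c\pi_ca_c$. The law of total variance gives
$$\sigma_\nu(z)^2=\min_{(5)}\sum_c\pi_c\big[(a_c-\bar a)^2+\sigma_{\nu_c}(z_c)^2\big]. \tag{6}$$

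The next lemma bounds the conditioning of the problem in terms of $N$ rather than the size of the scenario tree. It is proved in Appendix A.2.

**Lemma 3.3** *There is a fixed polynomial $q$ such that $B=2^{q(N)}$ is at least $2$, $T$, $l_0$, $1/x_0$ and all $M_\nu^+$, $y_\nu$, $1/y_\nu$, and has the following properties.*

*(i) At nodes with $t<T$, $\sigma_\nu(z)\le B\|z\|$ and $\|z\|\le B(\sigma_\nu(z)+l)$. For $(\mathcal P')$, every policy started there satisfies $x/B\le\mathrm{sd}(Y)\le Bx$.*

*(ii) If $z,z'\in Z_\nu$, with the same $x$ in the case of $(\mathcal P')$, then*
$$|\sigma_\nu(z)-\sigma_\nu(z')|\le B|\mu-\mu'|+w_\nu|l-l'|.$$

*(iii) For $(\mathcal P'_f)$, let $f(\mu)=\sigma_{\nu_0}(\mu,1)$. One can decide in polynomial time which of two cases holds.*

*(a) $f\ge1/B$ on $D_{\nu_0}$.*

*(b) A policy $\theta_t=l_t\theta^\circ_\nu\ge0$, computable in polynomial time, has zero variance and a state $(\mu^\circ,1)$. Moreover $f(\mu)\ge|\mu-\mu^\circ|/B$ on $D_{\nu_0}$. If $\mu\in D_{\nu_0}$ and $h=B|\mu-\mu^\circ|\in(0,1)$, then $\mu'=\mu^\circ+(\mu-\mu^\circ)/h$ lies in $D_{\nu_0}$ and $hf(\mu')\le f(\mu)$.*

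A *fund list* at $\nu$ is a finite family of states $z^k\in Z_\nu$ with numbers $s^k\ge0$, which will be upper bounds on risk. It defines the sublinear function
$$\hat\sigma_\nu(z)=\min\Big\{s^{\mathrm T}\alpha:\ \alpha\ge0,\ \sum_k\alpha_kz^k=z\Big\}. \tag{7}$$
Given lists $(z_c^k,s_c^k)$ at the successors of $\nu$, define
$$\tilde\sigma_\nu(z)^2=\min\sum_c\pi_c\big[(a_c-\bar a)^2+(s_c^{\mathrm T}\alpha_c)^2\big]. \tag{8}$$
The minimum is over $\theta\ge0$ and $\alpha_c\ge0$ such that the states $z_c=\sum_k\alpha_{c,k}z^k_c$ satisfy (5). The function $\tilde\sigma_\nu$ is sublinear. Problem (8) is a convex quadratic program, and for rational data such programs can be solved exactly in polynomial time [22].

Let $\varepsilon\in(0,1]$, and assume without loss of generality that $1/\varepsilon$ is an integer. Set
$$\eta=\frac{\varepsilon}{10T},\qquad \delta=\frac{\varepsilon}{10B^5},\qquad \zeta=\frac{\eta\delta}{5B^3},\qquad \Lambda=\frac{18TB^2}{\zeta}.$$
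At time $T$ use the funds $(1,1,0)$ and $(0,0,1)$ for $(\mathcal P')$, and $(0,1)$ for $(\mathcal P'_f)$, all with bound $0$. Then treat the nodes backward in time.

**Step 1 (segments).** For $(\mathcal P'_f)$, take the point $(0,1)$ and the segments joining it to those of $(\pm1,0)$ that lie in $Z_\nu$. For $(\mathcal P')$, take the point $(0,0,1)$ and the segments $\{(1,\mu,\ell):M_\nu^-\le\mu\le M_\nu^+\}$. Here $\ell$ runs through $0,\zeta,\zeta(1+\eta),\zeta(1+\eta)^2,\dots$ up to the first value that is at least $1/\zeta$. Single points count as segments.

**Step 2 (levels).** Parametrize each segment affinely by $[0,1]$, and consider the grid of mesh $1/\lceil\Lambda/\zeta\rceil$. Take the levels $\zeta(1+\eta)^j$, $j\ge0$, up to the first that is at least $\Lambda$. By convexity, the grid points where $\tilde\sigma_\nu$ is at most a given level form an interval. If it is nonempty, add its two endpoints to the list, with that level as their bound.

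**Step 3 (decisions).** For each fund $z^k$, store an optimal $\theta$ in (8) as column $k$ of a matrix $\Theta_\nu$. Store the corresponding $\alpha_c$ as column $k$ of a matrix $A_{\nu,c}$.

Any vector of weights $\alpha_t\ge0$ at $\nu$ now defines a policy by the linear rule
$$\theta_t=\Theta_\nu\alpha_t,\qquad \alpha_{t+1}=A_{\nu,c}\,\alpha_t\quad\text{if outcome $c$ occurs}. \tag{9}$$

**Lemma 3.4** *Let $\chi=1$ for $(\mathcal P')$ and $\chi=0$ for $(\mathcal P'_f)$. At every node $\nu=(t,i)$:*

*(i) The policy (9) started from $\alpha$ is admissible, has state $\sum_k\alpha_kz^k$, and satisfies $\mathrm{sd}(Y-lL_\nu)\le s^{\mathrm T}\alpha$.*

*(ii) For all $z\in Z_\nu$,*
$$\hat\sigma_\nu(z)\le(1+\eta)^{2(T-t)}\big[\sigma_\nu(z)+(T-t)(\chi\eta w_\nu+\delta y_\nu)\,l\big].$$

**Proof** Both claims hold at time $T$. Assume that they hold at time $t+1$.

(i) The constraints (5) are linear, so they hold for every nonnegative combination of stored decisions. By induction and the law of total variance, the standard deviation is at most the $\pi$-weighted Euclidean norm of $(a_c-\bar a,\ s_c^{\mathrm T}\alpha_c)_c$. This vector is linear in $\alpha$. For the $k$-th unit vector its norm is $\tilde\sigma_\nu(z^k)\le s^k$. The triangle inequality gives (i).

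(ii) Put $C=(1+\eta)^{2(T-t-1)}\in[1,2]$ and
$$F(z)=C\big[\sigma_\nu(z)+(T-t-1)(\chi\eta w_\nu+\delta y_\nu)\,l\big].$$
Insert into (8) an optimal decision for (6), representing each $z_c$ optimally in (7). We have $\sum_c\pi_cp_c^2w_{\nu_c}^2\le w_\nu^2$ and $\sum_c\pi_cp_c^2y_{\nu_c}^2=y_\nu^2$. The induction hypothesis and Minkowski's inequality therefore give $\tilde\sigma_\nu\le F$ on $Z_\nu$.

On every segment $\|z\|\le3/\zeta$. By Lemma 3.3(i) and (ii), $F$ is at most $\Lambda$ there and is $\Lambda$-Lipschitz in the parameter. For a grid point $z$, take the first level that is at least $\tilde\sigma_\nu(z)$. Then $z$ lies between two funds with that bound, so $\hat\sigma_\nu(z)\le(1+\eta)F(z)+\zeta$. Interpolating between adjacent grid points, we get
$$\hat\sigma_\nu(z)\le(1+\eta)F(z)+3\zeta\qquad\text{on every segment}. \tag{10}$$

We claim that every $z\in Z_\nu$ can be written as $\sum_j\beta_jz_j$, with $\beta_j\ge0$ and $z_j$ on the segments, so that
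$$\sum_j\beta_j\le\|z\|,\qquad \sum_j\beta_j\sigma_\nu(z_j)\le\sigma_\nu(z)+\chi\eta w_\nu l+2B\zeta\|z\|. \tag{11}$$
For $(\mathcal P'_f)$, and for $(\mathcal P')$ with $x=0$, a nonzero $z$ is $\|z\|$ times a segment point. In the remaining case, scale so that $x=1$.

If $l$ lies between two consecutive values of $\ell$, interpolate between them at fixed $\mu$. They differ by at most $\eta l+\zeta$, so (11) follows from Lemma 3.3(ii).

If $l$ exceeds all values of $\ell$, write $z=(1,\mu,0)+l(0,0,1)$. Lemma 3.3(i) gives $\sigma_\nu(1,\mu,0)\le B$ and $lw_\nu\le\sigma_\nu(z)+B$. Since $2B\le2B\zeta l$, (11) holds again.

Sublinearity of $\hat\sigma_\nu$, together with (10) and (11), now yields
$$\hat\sigma_\nu(z)\le(1+\eta)\Big\{F(z)+C\big[\chi\eta w_\nu l+5B\zeta\|z\|\big]\Big\}.$$
By Lemma 3.3(i) and the choice of $\zeta$,
$$5B\zeta\|z\|\le5B^2\zeta(\sigma_\nu(z)+l)\le\eta\sigma_\nu(z)+\delta y_\nu l.$$
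Substituting this proves (ii). ∎

A target mean $b$ corresponds to the initial state $z(b)=(x_0,\,b+\mathbb El_T,\,l_0)$ for $(\mathcal P')$, and to $z(b)=(b+\mathbb El_T-\gamma_0x_0,\,l_0)$ for $(\mathcal P'_f)$.

**Theorem 3.5** *Consider $(\mathcal P'_f)$ or $(\mathcal P')$ in a finite regime model, and let $\varepsilon\in(0,1]$. In deterministic time polynomial in $N$ and $1/\varepsilon$, one can compute an initial fund list and nonnegative rational matrices $\Theta_\nu,A_{\nu,c}$ with the following property.*

*For every attainable mean $b$, let $\alpha_0$ solve the linear program (7) at $z(b)$. Then the policy (9) is admissible, $\mathbb ES=b$ holds exactly, and*
$$\mathrm{sd}(S)\le s^{\mathrm T}\alpha_0\le\begin{cases}(1+\varepsilon)\,\sigma^*(b)&\text{for }(\mathcal P'_f),\\[2pt](1+\varepsilon)\,\sigma^*(b)+\varepsilon\,\mathrm{sd}(l_T)&\text{for }(\mathcal P').\end{cases} \tag{12}$$
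*With $\kappa=T\varepsilon^{-1}\log(B/\varepsilon)$, the weight vectors have dimension $O(\kappa)$ for $(\mathcal P'_f)$ and $O(\kappa^2)$ for $(\mathcal P')$.*

**Proof** *Running time.* There are $O(\kappa)$ levels. There are $O(1)$ segments for $(\mathcal P'_f)$ and $O(\kappa)$ for $(\mathcal P')$. This gives the stated dimensions.

On each segment, bisection on the sign of consecutive differences finds a grid minimizer of $\tilde\sigma_\nu$. Two further bisections find the endpoints for each level. Each bisection solves $O(\log(\Lambda/\zeta))$ programs (8) and compares their rational values.

Fund states are grid points, and their bounds are prescribed levels. Their binary lengths are therefore bounded by one polynomial at all nodes and do not compound during the recursion. So every program (8) has polynomial size.

*Accuracy for $(\mathcal P')$.* Write $\sigma^*=\sigma^*(b)$. Note that $(1+\eta)^{2T}\le1+\varepsilon/4$ and $T\eta w_{\nu_0}l_0=(\varepsilon/10)\,\mathrm{sd}(l_T)$. Lemma 3.3 gives $x_0\le B(\sigma^*+\mathrm{sd}(l_T))$, and hence
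$$T\delta y_{\nu_0}l_0\le\delta B^3\le\delta B^4x_0\le\frac{\varepsilon}{10}\big(\sigma^*+\mathrm{sd}(l_T)\big).$$
Lemma 3.4 now gives (12).

*Accuracy for $(\mathcal P'_f)$.* If $l_0=0$, Lemma 3.4 gives (12) directly. Otherwise scale so that $l_0=1$. Then
$$\hat\sigma_{\nu_0}(\mu,1)\le(1+\varepsilon/4)\big(f(\mu)+\delta B^2\big),$$
which is at most $(1+\varepsilon)f(\mu)$ whenever $f(\mu)\ge B^{-2}$. This settles case (a) of Lemma 3.3(iii). It also settles case (b) when $|\mu-\mu^\circ|\ge1/B$.

In case (b), add $(\mu^\circ,1)$ to the initial list with bound $0$. Implement it by one extra coordinate in (9), which has portfolio column $\theta^\circ_\nu$ and is multiplied by $p_c$ at each step. Lemma 3.4(i) remains valid at $\nu_0$, and $\hat\sigma_{\nu_0}(\mu^\circ,1)=0$. If $0<h=B|\mu-\mu^\circ|<1$, then $\mu=(1-h)\mu^\circ+h\mu'$ with $|\mu'-\mu^\circ|=1/B$. Thus
$$\hat\sigma_{\nu_0}(\mu,1)\le h\,\hat\sigma_{\nu_0}(\mu',1)\le(1+\varepsilon)hf(\mu')\le(1+\varepsilon)f(\mu).$$
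This covers every attainable mean. ∎

**Remark 3.6** The unconstrained policy of [6] is linear in the three variables $(x_t,l_t,\lambda)$. The policy (9) is linear in polynomially many nonnegative variables, and it needs no optimization after time $0$.

Minimizing $s^{\mathrm T}\alpha_0$ subject to a mean of at least $b$ approximates $\sqrt{v(b)}$ with the errors in (12). For $(\mathcal P'_f)$, minimizing $\omega(s^{\mathrm T}\alpha_0)^2-\mathbb ES$ gives a policy whose objective (3) is at most the optimal value for risk aversion $(1+\varepsilon)^2\omega$.

### 3.3 The Limits of Approximation

Both results below concern finite regime models with a single regime, so that periods are independent. They are proved in Appendices A.3 and A.4.

**Theorem 3.7** *Consider $(\mathcal P'_f)$ with one risky asset and at most four outcomes per period. Computing $v(b)$ to within $2^{-k}$, for rational $b$ and unary $k$, is #P-hard under polynomial-time Turing reductions.*

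**Theorem 3.8** *Fix $\beta\in(0,1)$. Consider $(\mathcal P')$ with two assets, at most five outcomes per period, all gross returns in $[1/2,3]$, and no arbitrage. Given an attainable rational $b$, whose length is counted in $N$, it is PSPACE-hard to compute a number in $[v(b),\,2^{N^\beta}v(b)]$.*

Thus the scheme for $(\mathcal P'_f)$ cannot be made polynomial in $N$ and $\log(1/\varepsilon)$ unless $\mathrm P=\mathrm P^{\#\mathrm P}$. The term $\varepsilon\,\mathrm{sd}(l_T)$ in (12) cannot be dropped unless $\mathrm P=\mathrm{PSPACE}$.

## 4 An Illustrative Example

Consider $(\mathcal P'_f)$ with $T=2$, $n=1$, $r_t=1$, $x_0=3$ and $l_0=1$. In the first period, $p_0\in\{1,3\}$ and $d_0=\pm1/2$ are independent and uniform. In the second period, independently, $p_1=1$, and $d_1$ equals $1/2$ with probability $3/4$ and $-1/2$ otherwise.

Recursion (4) gives $u_0=0$ and $u_1=(l_1+\lambda-3)^+$. Writing $\mathbb ES=1+\mu$, we obtain
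$$\mathrm{Var}[S]=\begin{cases}7\mu^2-2\mu+1,&0\le\mu\le1/4,\\ 3\mu^2+3/4,&\mu\ge1/4.\end{cases}$$
The efficient part is $\mu\ge1/7$.

With short sales, the second formula holds for every $\mu$, and its policy is $u_1=4\mu+l_1-2$. This position is short when $l_1=1$ and $\mu<1/4$. Forbidding it raises the minimum variance from $3/4$ to $6/7$ and splits the frontier into two arcs. The junction is caused by one value of the liability. The proof of Theorem 3.7 uses the same effect with exponentially many values.

## 5 Conclusion

We extended the MVAL solution of [6] to cone constraints. For finite regime models, we gave polynomial-time schemes for the whole frontier of both no-shorting problems, and showed that the form of their guarantees is forced under standard complexity assumptions.

The degrees of the polynomials have not been optimized, and the schemes have not been tested numerically. A model with continuous factors must first be discretized, and (12) then refers to the discretized model. Bounding the discretization error is left open.

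## References

[1] Markowitz H, Portfolio selection, *Journal of Finance*, 1952, **7**(1): 77–91.

[2] Li D and Ng W L, Optimal dynamic portfolio selection: Multiperiod mean-variance formulation, *Mathematical Finance*, 2000, **10**(3): 387–406.

[3] Sharpe W F and Tint L G, Liabilities: A new approach, *Journal of Portfolio Management*, 1990, **16**(2): 5–10.

[4] Leippold M, Trojani F, and Vanini P, A geometric approach to multiperiod mean variance optimization of assets and liabilities, *Journal of Economic Dynamics and Control*, 2004, **28**(6): 1079–1113.

[5] Chen P and Yang H, Markowitz's mean-variance asset-liability management with regime switching: A multi-period model, *Applied Mathematical Finance*, 2011, **18**(1): 29–50.

[6] Wu X P, Wu W P, and Lin Y, The impact of general correlation under multi-period mean-variance asset-liability portfolio management, *Journal of Systems Science & Complexity*, 2023, **36**: 2515–2536.

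[7] Černý A and Kallsen J, On the structure of general mean-variance hedging strategies, *Annals of Probability*, 2007, **35**(4): 1479–1531.

[8] Černý A, Czichowsky C, and Kallsen J, Numeraire-invariant quadratic hedging and mean-variance portfolio allocation, *Mathematics of Operations Research*, 2024, **49**(2): 752–781.

[9] Cui X Y, Gao J J, Li X, and Li D, Optimal multi-period mean-variance policy under no-shorting constraint, *European Journal of Operational Research*, 2014, **234**(2): 459–468.

[10] Cui X Y, Li D, and Li X, Mean-variance policy for discrete-time cone-constrained markets: Time consistency in efficiency and the minimum-variance signed supermartingale measure, *Mathematical Finance*, 2017, **27**(2): 471–504.

[11] Wu W P, Gao J J, Li D, et al., Explicit solution for constrained scalar-state stochastic linear-quadratic control with multiplicative noise, *IEEE Transactions on Automatic Control*, 2019, **64**(5): 1999–2012.

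[12] Czichowsky C and Schweizer M, Convex duality in mean-variance hedging under convex trading constraints, *Advances in Applied Probability*, 2012, **44**(4): 1084–1112.

[13] Rockafellar R T and Wets R J B, Scenarios and policy aggregation in optimization under uncertainty, *Mathematics of Operations Research*, 1991, **16**(1): 119–147.

[14] Bouchard B, Elie R, and Touzi N, Stochastic target problems with controlled loss, *SIAM Journal on Control and Optimization*, 2009, **48**(5): 3123–3150.

[15] Kováčová G and Rudloff B, Time consistency of the mean-risk problem, arXiv:1806.10981.

[16] Mannor S and Tsitsiklis J N, Mean-variance optimization in Markov decision processes, arXiv:1104.5601.

[17] Halman N, Klabjan D, Mostagir M, et al., A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand, *Mathematics of Operations Research*, 2009, **34**(3): 674–685.

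[18] Halman N and Nannicini G, Toward breaking the curse of dimensionality: An FPTAS for stochastic dynamic programs with multidimensional actions and scalar states, arXiv:1811.11680.

[19] Dyer M and Stougie L, Computational complexity of stochastic programming problems, *Mathematical Programming*, 2006, **106**(3): 423–432.

[20] Hanasusanto G A, Kuhn D, and Wiesemann W, A comment on "Computational complexity of stochastic programming problems", *Mathematical Programming*, 2016, **159**: 557–569.

[21] Braverman M and Pasricha K, The computational hardness of pricing compound options, ECCC Report TR14-013, 2014.

[22] Kozlov M K, Tarasov S P, and Khachiyan L G, The polynomial solvability of convex quadratic programming, *USSR Computational Mathematics and Mathematical Physics*, 1980, **20**(5): 223–228.

[23] Rockafellar R T and Wets R J B, *Variational Analysis*, Springer, Berlin, 1998.

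[24] Valiant L G, The complexity of computing the permanent, *Theoretical Computer Science*, 1979, **8**(2): 189–201.

[25] Stockmeyer L J and Meyer A R, Word problems requiring exponential time, *Proceedings of the Fifth ACM Symposium on Theory of Computing*, 1973, 1–9.

## Appendix

### A.1 The Proof of Lemma 3.1

As in [6], put $Q_T=1$, $G_t=\mathbb E_t[Q_{t+1}e_te_t^{\mathrm T}]$ and $Q_t=1/(\mathbf 1^{\mathrm T}G_t^{-1}\mathbf 1)$. Backward induction shows that $G_t$ is finite and positive definite, and that $0<Q_t\le(G_t)_{11}\le W_t$. Here $W_T=1$, and $W_t$ is formed with the augmented return vector under (2).

We show by backward induction that $V_t$ is Borel and continuous in $x\in X$, that $V_t-Q_tx^2$ is convex in $x$, and that
$$0\le V_t\le C_tW_t(x^2+l^2+\lambda^2)$$
for a constant $C_t$. These statements hold at $T$.

Let $H(u)$ be the objective in (4). It is finite and, by dominated convergence, continuous on $\mathcal K$. Since $H(u)-u^{\mathrm T}G_tu$ is convex, $H$ is strongly convex and coercive. So the minimizer exists and is unique, and $V_t$ is lower semicontinuous in $x$. The value and the minimizer are Borel by the measurable minimum theorem for normal integrands [23, Theorem 14.37].

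The form $u^{\mathrm T}G_tu-Q_t(\mathbf 1^{\mathrm T}u)^2$ is positive semidefinite by the Cauchy–Schwarz inequality. Partial minimization therefore shows that $V_t-Q_tx^2$ is convex in $x$. A finite, convex, lower semicontinuous function on an interval is continuous. The upper bound follows by using $|x|$ times a fixed portfolio in $\mathcal K$ of cost $1$ or $-1$. This completes the induction.

Along any policy, $V_t(x_t,l_t,\lambda)\le\mathbb E_tV_{t+1}(x_{t+1},l_{t+1},\lambda)$, with equality exactly when $u_t=U_t$. All terms are nonnegative and $V_0$ is finite. Taking expectations proves the admissibility, optimality and uniqueness of the feedback policy. Call its surplus $S_\lambda$.

Let $\mathcal C\subset L^2$ be the convex set of admissible surpluses. Let $\Pi$ be the orthogonal projection onto the closure of the affine space of unconstrained surpluses. Then
$$\varphi(\lambda)=\|\lambda-\Pi\lambda\|_2^2+\inf_{S\in\mathcal C}\|\Pi\lambda-S\|_2^2 .$$
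The second term is convex. The first is quadratic, with leading coefficient $\inf\mathbb E(x_T-1)^2$ over unconstrained policies of zero initial cost. This infimum is attained, by the argument above applied without constraints.

If it were zero, then $x_T=1$ almost surely, and $\mathrm{Cov}_{T-1}[e_{T-1}]\succ0$ would force the last risky position to vanish. Under (1) this gives $x_T=0$. Under (2), repeating the argument backward shows that the initial cost is $1/\prod_tr_t\ne0$. Both are contradictions, so $\varphi$ is strongly convex.

Finally, the smooth function $\lambda'\mapsto\mathbb E(S_\lambda-\lambda')^2$ lies above the convex function $\varphi$ and touches it at $\lambda$. Hence $\varphi$ is differentiable. ∎

### A.2 The Proof of Lemma 3.3

Below, $C$ and $C_j$ denote bounds of the form $2^{\mathrm{poly}(N)}$, with polynomials independent of the model. At the end, $B$ is chosen large enough for all of them. A path uses each table entry at most once. Its probability is thus at least $2^{-N}$, and products of gross returns along it lie in $[2^{-N},2^N]$. This gives the elementary bounds in the first sentence of the lemma.

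*Proof of (ii).* Changing $l$ leaves the feasible policies unchanged and changes the standard deviation by at most $w_\nu|l-l'|$. It remains to change $\mu$ to $\mu'$. We treat $\mu'>\mu$; the other direction is symmetric.

For $(\mathcal P')$, scale so that $x=1$. Call a policy *pure* if at each history it holds a single asset. Every payoff is a convex combination of pure payoffs. To see this, choose an asset independently at each history, with probabilities equal to the portfolio proportions, and average over the choices. Conversely, every such combination is attainable.

The mean of a pure payoff is an integer divided by the product of all denominators in the input. So it either equals $M_\nu^+$ or is at most $M^+_\nu-2^{-N}$. Transfer weight from nonmaximal pure payoffs to a maximal one. This raises the mean at rate at least $2^{-N}$ until it reaches $M^+_\nu$. Reaching $\mu'$ thus changes the payoff by at most $2^{2N}(\mu'-\mu)$ on every path.

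For $(\mathcal P'_f)$, every payoff is a nonnegative combination of elementary gains, each from one unit of one asset at one history. The mean of an elementary gain is zero or has absolute value at least $2^{-N}$. If one has positive mean, add units of it. Otherwise $\mu<\mu'\le0$, and we remove units with negative mean. In both cases at most $2^N(\mu'-\mu)$ units are needed, and each pays at most $C$ in absolute value. This proves (ii), with a constant $C_1$ in place of $B$.

*A stability estimate for $(\mathcal P'_f)$.* At each node, the matrix $H_\nu$ with rows $(1,d_c^{\mathrm T})$ has full column rank, by the covariance condition. Let $H_\nu^+=(H_\nu^{\mathrm T}H_\nu)^{-1}H_\nu^{\mathrm T}$. Put $g_\nu=1$ at time $T$, and define backward
$$\begin{pmatrix}g_\nu\\ \theta_\nu^\circ\end{pmatrix}=H_\nu^+\,(p_cg_{\nu_c})_c .$$
The entries of the matrices $H^+_\nu$ have polynomial length, and each path meets a node at most once. So all the numbers just defined have a common denominator at most $C$ and absolute value at most $C$. They are computable in polynomial time.

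Take any policy, with unrestricted signs, started at a node $\nu$ at time $t$ with liability $l\ge0$. Let $s=\mathrm{sd}(Y-lL_\nu)$. Put
$$\xi_t=-\mathbb E(Y-lL_\nu),\qquad \xi_{k+1}=\xi_k+d_k^{\mathrm T}\theta_k .$$
Then $\xi_T-l_T$ has mean zero, so $|\xi_T-l_T|\le2^{N/2}s$ on every path. Write $\nu(k)$ for the node visited at time $k$. The pair $(\xi_k,\theta_k)$ is $H^+_{\nu(k)}$ applied to the vector of successor values of $\xi_{k+1}$. Backward induction over at most $N$ periods gives
$$|\xi_k-l_kg_{\nu(k)}|\le C_2s,\qquad |\theta_k-l_k\theta^\circ_{\nu(k)}|\le C_2s \tag{13}$$
on every path. Taking $l=0$ gives, for every policy,
$$|\mathbb EY|\le C_2\,\mathrm{sd}(Y),\qquad|\theta_k|\le C_2\,\mathrm{sd}(Y). \tag{14}$$

*Proof of (i).* For $(\mathcal P')$ we have $0\le Y\le2^Nx$ and $x_{T-1}\ge2^{-N}x$. The least eigenvalue of each covariance matrix is at least $1/C$, because the matrix is positive definite with rational entries of polynomial length. Hence
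$$\mathrm{Var}[Y]\ge\mathbb E\big[u_{T-1}^{\mathrm T}\mathrm{Cov}_{T-1}[e_{T-1}]\,u_{T-1}\big]\ge\frac{2^{-2N}x^2}{nC}.$$
This proves the bounds on $\mathrm{sd}(Y)$, and $\sigma_\nu(z)\le\mathrm{sd}(Y)+lw_\nu$ gives the upper bound on $\sigma_\nu$. For $(\mathcal P'_f)$, the upper bound follows from (ii) and $\sigma_\nu(0,0)=0$.

In both problems, an optimal $Y$ satisfies $\mathrm{sd}(Y)\le\sigma_\nu(z)+lw_\nu$. Combined with the lower bound on $\mathrm{sd}(Y)$ for $(\mathcal P')$, or with (14) for $(\mathcal P'_f)$, this gives the bound on $\|z\|$.

*Proof of (iii).* Test whether
$$\theta^\circ_\nu\ge0\quad\text{and}\quad g_\nu+d_c^{\mathrm T}\theta^\circ_\nu=p_cg_{\nu_c}\qquad\text{for all }\nu\text{ and }c .$$
If a condition fails, it fails by at least $1/C$. Take a path through the failure; on it $l_k\ge2^{-N}$. Every admissible policy satisfies $\theta_k\ge0$ and $\xi_k+d_k^{\mathrm T}\theta_k=\xi_{k+1}$. By (13), this forces $s\ge1/C_3$, which is case (a).

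If all conditions hold, the policy $l_k\theta^\circ_{\nu(k)}$ is admissible and has gain $L_{\nu_0}-g_{\nu_0}$. Its surplus has zero variance, and $\mu^\circ=\bar L_{\nu_0}-g_{\nu_0}$.

Let $\theta$ be optimal at $(\mu,1)$, and put $\Delta_k=\theta_k-l_k\theta^\circ_{\nu(k)}$. The gain of $\Delta$ has mean $\mu-\mu^\circ$ and standard deviation $f(\mu)$. By (14) and (ii),
$$|\mu-\mu^\circ|\le C_2f(\mu),\qquad |\Delta_k|\le C_1C_2|\mu-\mu^\circ| .$$
The positive entries of $l_k\theta^\circ_{\nu(k)}$ are at least $1/C_4$. At its zero entries, $\Delta_k$ is nonnegative. So for $B\ge C_1C_2C_4$ and $h=B|\mu-\mu^\circ|\in(0,1)$, the policy $l_k\theta^\circ_{\nu(k)}+\Delta_k/h$ has no short positions. Its mean gain is $\mu'$, and its surplus has standard deviation $f(\mu)/h$. This is case (b). ∎

### A.3 The Proof of Theorem 3.7

Counting the perfect matchings of a graph is #P-hard [24]. Label the vertices with the first primes, one for each vertex, and let $P$ be the product of all labels. Suppose that there are $J$ edges. Take $x_0=l_0=1$, $r_t=1$, and $J+2$ independent periods.

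- In the period of an edge, $p_t$ is $1$ or the product of the labels of its endpoints, with equal probability.
- In the next period, $p_t$ is $1$ or $\Gamma=4(P+1)$, with equal probability.
- In these $J+1$ periods, $d_t=\pm1/2$ is uniform and independent of $p_t$.
- In the last period, $p_t=1$, and $d_t$ is $1/2$ with probability $3/4$ and $-1/2$ otherwise.

The liability $L=l_T$ is an integer. By unique factorization, the number of perfect matchings is $2^{J+1}\,\mathbb P(L=P)$.

Direct minimization gives
$$V_{T-1}=(x-l-\lambda)^2-\tfrac14\big((l+\lambda-x)^+\big)^2.$$
In earlier periods $u_t=0$ is optimal, by Jensen's inequality and the convexity of $V_{t+1}$ in $x$. Hence $\varphi(1-y)=g(y)$, where
$$g(y)=\mathbb E(y-L)^2-\tfrac14\,\mathbb E\big((L-y)^+\big)^2 .$$
For an integer $j$, the function $g$ is quadratic on $[j,j+1]$, and
$$g(j)-2g(j+\tfrac12)+g(j+1)=\tfrac12-\tfrac18\,\mathbb P(L>j).$$
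Take $j=P-1$ and $j=P$. Five values of $g$ in $[P-1,P+1]$, each to within $2^{-J-10}$, then determine the number of matchings.

It remains to obtain these values from $v$. For $0\le y\le P+1$,
$$g'(y)=2\,\mathbb E(y-L)^+-\tfrac32\,\mathbb E(L-y)^+\le2y-\tfrac34(\Gamma-y)\le0 .$$
So $\varphi$ is nondecreasing on $[\lambda,\infty)$, where $\lambda=1-y$. We claim that
$$\varphi(\lambda)=\min_b\{v(b)+(b-\lambda)^2\}. \tag{15}$$
The choice $b=\mathbb ES_\lambda$ shows that the minimum is at most $\varphi(\lambda)$. Conversely, if $\mathbb ES\ge b$, put $\lambda'=\lambda+\mathbb ES-b\ge\lambda$. Then
$$\mathrm{Var}[S]+(b-\lambda)^2=\mathbb E(S-\lambda')^2\ge\varphi(\lambda')\ge\varphi(\lambda).$$

The function minimized in (15) is finite and convex on $\mathbb R$. Its minimizer lies in an interval around $\lambda$ of length $2^{\mathrm{poly}(N)}$, on which it is $2^{\mathrm{poly}(N)}$-Lipschitz. Apply ternary search using values with error at most $2^{-k}$. By convexity, each step raises the minimum over the retained interval by at most $2^{1-k}$. Polynomially many steps, with $k$ polynomial, give the required accuracy. ∎

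### A.4 The Proof of Theorem 3.8

Deciding a quantified Boolean formula in 3-CNF is PSPACE-complete [25]. Suppose that the formula has $I$ variables and $J$ clauses. We encode the clauses by digits with slack, as in the usual reduction to subset sum, but multiplicatively.

*The liability.* Let $g_j=1+10^{-j}$, $l_0=\prod_{j=1}^Jg_j^{-3}$ and $T=I+2J+1$. Each of the first $T-1$ periods has two *regular* outcomes $c\in\{0,1\}$.

The first $I$ periods correspond to the variables in their order, and are existential or universal like their variables. In such a period, $p_c=\prod_jg_j^{n_j(c)}$. Here $n_j(c)$ counts the literals of clause $j$ that become true when the variable is set to $c$. Then come two existential periods for each clause $j$, with multipliers $1$ and $g_j$.

At time $T-1$, the liability is $l=\prod_jg_j^{k_j}$ with integers $-3\le k_j\le2$. Since $0.95\cdot10^{-j}\le\ln g_j\le10^{-j}$, we have $|\ln l|\le1/3$. If some $k_j\ne0$, the first such index gives $|\ln l|\ge0.6\cdot10^{-J}$. Therefore
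$$(1-1/l)^2\le\tfrac12\ \text{ always},\qquad (1-1/l)^2\ge10^{-2J-2}\ \text{ unless all }k_j=0. \tag{16}$$
Let two players choose the regular outcomes, each in the periods of that player's type. The slack periods can make $k_j=0$ exactly when clause $j$ is satisfied. So the formula is true if and only if the existential player can force $l=1$.

*The assets.* In an existential period, $e_c=p_c^2(1,1)$. In a universal period, $e_c=p_c^2(\frac32,\frac12)$ for $c=0$ and $e_c=p_c^2(\frac12,\frac32)$ for $c=1$. The last period has one regular outcome, with $p=1$ and $e=(1,\frac12)$.

Every period also has three *rare* outcomes, each of probability $\tau=2^{-k}\le1/9$. They have $p=1$ and $e=(1,1),(2,1),(1,2)$. The regular outcomes share the remaining probability equally.

All returns lie in $[1/2,3]$. The rare returns are affinely independent, so the covariances are positive definite. The price vector $(1,1)$ is interior to the cone generated by $(2,1)$ and $(1,2)$. Strictly positive state prices therefore exist, and there is no arbitrage. Put
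$$\Delta=2^{-T}10^{-2J-2},\qquad x_0=\tfrac12(1-\Delta)l_0^2,\qquad b=-\tfrac12-\tfrac\Delta4 .$$

Along regular outcomes, consider $\varrho_t=2x_t/l_t^2$, which starts at $1-\Delta$. In an existential period it is unchanged. In a universal period, the investor chooses any $a\in[-\frac12,\frac12]$, and it is multiplied by $1+a$ or $1-a$ according to the outcome. In the last period the investor can obtain any $x_T\in[x_{T-1}/2,\,x_{T-1}]$.

*If the formula is true.* Fix any policy. Follow the regular path on which the existential player uses a winning strategy, and on which each universal outcome is one that does not increase $\varrho$. On this path $l_T=1$ and $S\le-\frac12-\frac\Delta2$. Its probability is at least $3^{-T}$. Hence
$$v(b)\ge3^{-T}\Delta^2/16. \tag{17}$$

*If the formula is false.* Fix a strategy of the universal player that avoids $l=1$. While the outcomes follow it, the investor keeps $\varrho_t=1-D$ with $D\le2^t\Delta$. In a universal period she takes $|a|=D/(1-D)\le1/2$. She chooses its sign so that $\varrho$ becomes $1-2D$ if the outcome follows the strategy, and $1$ if it does not. After such a departure she takes $a=0$.

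By (16), on every regular path,
$$1-(1-1/l)^2\le\varrho_{T-1}\le1 .$$
Since $l-\frac12=\frac{l^2}2\big[1-(1-1/l)^2\big]$, this and (16) give $x_{T-1}/2\le l-\frac12\le x_{T-1}$. She can thus obtain $S=-\frac12$ on every regular path.

After a rare outcome she holds the first asset. Rare outcomes occur with total probability at most $3T\tau$, and $|S+\frac12|\le3^T$ always. So if $3T3^T\tau\le\Delta/4$, then $\mathbb ES\ge b$ and
$$v(b)\le3T\,9^T\,2^{-k}. \tag{18}$$

*The gap.* The instance has length $N\le k\cdot\mathrm{poly}(I+J)$. Since $\beta<1$, some $k$ polynomial in $I+J$ satisfies all the conditions above and makes $2^{N^\beta}$ times the bound (18) smaller than the bound (17). An approximation within that factor then decides the formula.

Attainability of $b$ can be checked in polynomial time from $M^\pm_{\nu_0}$. If $b$ exceeds every attainable mean, the formula is true by the preceding case analysis. If $b$ is below every attainable mean, replace it by the least attainable mean, which leaves $v(b)$ unchanged and has polynomial length. The hardness therefore holds for attainable $b$. ∎
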